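# UNIONS OF BALLS AND WEAK CONVEXITY: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Martínez-Legaz and Penot relating closed unions of balls of a fixed radius to weak convexity of their complements. It rests on the fact that, in a strictly convex normed space, a one-sided set has at most one inner unit normal at each boundary point. The smoothness of the norm assumed in the original statement is not needed.

## 1. Introduction

The roundness of a closed subset $E$ of a normed space $X$ can be expressed in several ways. One may ask that $E$ be a union of closed balls of radius $\varepsilon$. One may instead ask that every normal to $F:=\operatorname{cl}(X\setminus E)$ be realized by such a ball inside $E$. The first condition belongs to mathematical morphology [9]. The second, called weak convexity, is associated with the works of Federer [4], Vial [14] and Clarke, Stern and Wolenski [3]. Martínez-Legaz and Penot [8, Theorem 2.26] connect the two in general normed spaces. The delicate part of their theorem is the passage from the first condition to the second, for a set whose tangent cones at boundary points lie in half-spaces. They assume that $X$ is smooth and strictly convex, and they use interior tangent cones, the duality mapping and the Farkas lemma.

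The aim of this note is to prove the whole theorem without these tools. A functional defining the given half-space attains its norm at every inner unit normal, so strict convexity leaves room for only one such normal. The first condition supplies a normal realized by a ball of radius $\varepsilon$, and there is no other normal to examine. The underlying fact about strictly convex balls is classical; see in particular Jahn, Martini and Richter [5]. Our contribution is the observation that it replaces the differential part of the original proof, and with it the smoothness assumption.

Section 2 proves the theorem from the definitions and shows that strict convexity cannot be weakened. Section 3, which is independent, treats the other theorem of [8], on the differentiability of regularized convex functions in reflexive spaces, for smooth kernels of superlinear growth. Section 4 specifies what is owed to earlier work.

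To picture the argument, think of a ball resting on a table at a prescribed point. If its surface contains no segment, the direction of its centre is determined, whatever its size. The ball may well be resting on a corner, which is why smoothness plays no role.

## 2. Regularity of sets

Throughout this section $X$ is a real normed space, $B(w,r)$ is the closed ball with centre $w$ and radius $r$, and $\varepsilon>0$. The space is *strictly convex* if $\|u+v\|<2$ for any two distinct unit vectors $u,v$. We fix a closed set $E\subset X$ and put
$$F:=\operatorname{cl}(X\setminus E)=X\setminus\operatorname{int}E,\qquad d(w):=\inf_{y\in F}\|w-y\|.$$

Let $E'_\varepsilon$ be the union of the closed balls of radius $\varepsilon$ contained in $E$. The *tangent cone* $T(E,x)$ consists of the limits of sequences $(v_n)$ such that $x+t_nv_n\in E$ for some $t_n\searrow0$. The *metrically normal cone* to $F$ at $x\in F$ is
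$$N_m(F,x):=\{\lambda(w-x):\lambda\ge0,\ \|w-x\|=d(w)\}.$$
We use the terminology of [8].

**DEFINITION 2.1.** The set $E$ is

- (a) *solid* if $E=\operatorname{cl}(\operatorname{int}E)$;
- (b) *$\varepsilon$-regular* if $E=\operatorname{cl}E'_\varepsilon$, and *exactly $\varepsilon$-regular* if $E=E'_\varepsilon$;
- (c) *one-sided* if, for each $x\in\operatorname{bd}E$, some nonzero $h\in X^*$ is nonnegative on $T(E,x)$.

The set $F$ is

- (d) *philonormal* if $N_m(F,x)\ne\{0\}$ for each $x\in\operatorname{bd}F$;
- (e) *$\varepsilon$-weakly convex* if $\operatorname{int}B(x+v,\|v\|)$ misses $F$ whenever $x\in\operatorname{bd}F$, $v\in N_m(F,x)$ and $0<\|v\|\le\varepsilon$;
- (f) *$\varepsilon$-proximal* if each $x$ with $d(x)<\varepsilon$ has a nearest point in $F$;
- (g) *$\varepsilon$-proximally smooth* if it satisfies both (e) and (f).

Condition (e) is the second formulation in [8, Definition 2.25(a)]. The first formulation given there agrees with it once the ball of radius $\varepsilon$ is read as the sphere.

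Let us express normals by means of balls. Since $E$ is closed, for $r>0$ we have
$$B(w,r)\subset E\iff \operatorname{int}B(w,r)\cap F=\emptyset\iff d(w)\ge r.\tag{1}$$
For $x\in F$, set
$$U_r(x):=\{u:\|u\|=1,\ B(x+ru,r)\subset E\},\qquad U(x):=\bigcup_{r>0}U_r(x).$$
As $d(x+ru)\le r$ for every unit vector $u$, relation (1) shows that $U(x)$ is the set of unit vectors of $N_m(F,x)$. Moreover, the balls $B(x+ru,r)$ increase with $r$. Hence conditions (d) and (e) say, respectively, that
$$U(x)\neq\emptyset\qquad\text{and}\qquad U(x)=U_\varepsilon(x)$$
for all $x\in\operatorname{bd}F$. Note also that when $E$ is solid,
$$\operatorname{bd}F=F\cap\operatorname{cl}(\operatorname{int}E)=F\cap E=\operatorname{bd}E.\tag{2}$$

**LEMMA 2.2.** *If $X$ is strictly convex and $E$ is one-sided, then $U(x)$ has at most one element for each $x\in\operatorname{bd}E$.*

PROOF. Take $h\in X^*$ of norm $1$ and nonnegative on $T(E,x)$. If $u\in U_r(x)$ and $\|z\|\le1$, the segment from $x$ to $x+r(u-z)$ lies in $B(x+ru,r)\subset E$. Thus $u-z\in T(E,x)$ and $h(u)\ge h(z)$. Taking the supremum over $z$ gives $h(u)\ge1$. Any $u,v\in U(x)$ therefore satisfy $\|u+v\|\ge h(u+v)\ge2$, whence $u=v$. ∎

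The next statement is [8, Theorem 2.26], with the smoothness of $X$ removed from (c) and (d).

**THEOREM 2.3.** *Let $E$ be a closed subset of a normed space $X$, let $F:=\operatorname{cl}(X\setminus E)$ and let $\varepsilon>0$.*

- (a) *If $E$ is solid and $F$ is $\varepsilon$-proximally smooth and philonormal, then $E$ is exactly $\varepsilon$-regular.*
- (b) *If $E$ is exactly $\varepsilon$-regular, then $E$ is solid and $F$ is philonormal.*
- (c) *If $E$ is exactly $\varepsilon$-regular and one-sided and $X$ is strictly convex, then $F$ is $\varepsilon$-weakly convex.*
- (d) *If, in addition to the assumptions of* (c)*, $X$ is reflexive and $F$ is weakly closed, then $F$ is $\varepsilon$-proximally smooth.*

PROOF. (a) Let $x\in E$ and $\delta:=d(x)$. If $\delta\ge\varepsilon$, then $B(x,\varepsilon)\subset E$ by (1). Otherwise we can write
$$x=y+\delta u\quad\text{with } y\in\operatorname{bd}F,\ u\in U(y).$$
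Indeed, when $\delta>0$ we take for $y$ a nearest point to $x$ in $F$. When $\delta=0$ we have $x\in\operatorname{bd}F$ by (2), and we take $y=x$ and any $u\in U(x)$. Weak convexity gives $u\in U_\varepsilon(y)$, so $x\in B(y+\varepsilon u,\varepsilon)\subset E$.

(b) Every ball of radius $\varepsilon$ is the closure of its interior, so $E$ is solid. By (2), each $x\in\operatorname{bd}F$ lies in some ball $B(w,\varepsilon)\subset E$. By (1), $\varepsilon\le d(w)\le\|w-x\|\le\varepsilon$. Hence $(w-x)/\varepsilon\in U_\varepsilon(x)$.

(c) Let $x\in\operatorname{bd}F=\operatorname{bd}E$. We have just seen that $U_\varepsilon(x)$ is nonempty. It is contained in $U(x)$, which has at most one element by Lemma 2.2. Thus $U(x)=U_\varepsilon(x)$.

(d) If $d(x)<\varepsilon$, the sets $F\cap B(x,r)$ with $r>d(x)$ are nested, nonempty and weakly compact. They have a common point, which is a nearest point to $x$ in $F$. Together with (c), this gives the assertion. ∎

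The remaining assumption on the norm in (c) is the weakest possible.

**PROPOSITION 2.4.** *If $X$ is not strictly convex, then $E:=B(0,\varepsilon)$ is exactly $\varepsilon$-regular and one-sided, but $F$ is not $\varepsilon$-weakly convex.*

PROOF. Exact regularity is obvious, and one-sidedness follows from the Hahn-Banach theorem. We may suppose that $\varepsilon=1$. Choose unit vectors $p\ne q$ whose midpoint $x$ has norm $1$. Then $B(x-\frac12p,\frac12)=B(\frac12q,\frac12)\subset E$, so $-p\in U(x)$. However, $B(x-p,1)\not\subset E$ because $x-p\ne0$. Hence $-p\notin U_1(x)$. ∎

We also obtain [8, Corollary 2.27], which is stated there for Euclidean norms.

**COROLLARY 2.5.** *Let $X$ be finite dimensional and strictly convex, and let $E$ be closed and convex with nonempty interior. Then $E$ is $\varepsilon$-regular if and only if $F$ is $\varepsilon$-weakly convex.*

PROOF. Such a set $E$ is solid and one-sided. The set $E'_\varepsilon=\{d\ge\varepsilon\}+B(0,\varepsilon)$ is closed, being the sum of a closed set and a compact one. Necessity thus follows from Theorem 2.3(c).

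Conversely, let $F$ be $\varepsilon$-weakly convex. It is $\varepsilon$-proximal by compactness. The proof of Theorem 2.3(a) uses philonormality only when $\delta=0$, so it yields $\operatorname{int}E\subset E'_\varepsilon$. Taking closures completes the proof. ∎

## 3. Regularity of functions

Let $f,b:X\to\mathbf R\cup\{+\infty\}$ be lower semicontinuous proper convex functions, and set
$$g(u):=\sup_{v\in\operatorname{dom}b}\bigl(f(u+v)-b(v)\bigr).$$
The regularized function $f_b$ of [8] is the lower semicontinuous hull of
$$x\mapsto\inf\{g(u)+b(v):u+v=x\}.$$
It is convex, and $f_b\ge f$ because $g(u)+b(v)\ge f(u+v)$. A lower semicontinuous convex function is *essentially firmly smooth* if it is Fréchet differentiable at each point of its domain where it has a subgradient.

The following result is [8, Theorem 3.18]. The kernel is there called coercive, without a definition. We understand this as superlinear growth, a reading justified by the example below.

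**THEOREM 3.1.** *Let $X$ be reflexive and let $f,b$ be as above. Suppose that $b$ is essentially firmly smooth and that $b(v)/\|v\|\to+\infty$ as $\|v\|\to\infty$. Then $f_b$ is essentially firmly smooth, and it is of class $C^1$ on the interior of its domain.*

PROOF. If $g\equiv+\infty$, the domain of $f_b$ is empty and there is nothing to prove. Otherwise $g$ is lower semicontinuous, proper and convex, so it has a continuous affine minorant.

Given $x\in\operatorname{dom}f_b$, choose $u_n,v_n$ with $u_n+v_n\to x$ and $g(u_n)+b(v_n)\to f_b(x)$. The minorant gives $b(v_n)\le c(1+\|v_n\|)$ for some constant $c$, so $(v_n)$ is bounded. A subsequence converges weakly to some $v$, and weak lower semicontinuity yields $g(x-v)+b(v)\le f_b(x)$.

Now let $y\in\partial f_b(x)$. Since $f_b(x+w)\le g(x-v)+b(v+w)$, for all $w\in X$ we get
$$0\le f_b(x+w)-f_b(x)-\langle y,w\rangle\le b(v+w)-b(v)-\langle y,w\rangle.\tag{3}$$
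Thus $y\in\partial b(v)$, so $y$ is the Fréchet derivative of $b$ at $v$. The right-hand side of (3) is therefore $o(\|w\|)$, and $f_b$ is Fréchet differentiable at $x$.

The last assertion follows from two standard facts [13, Sections 1–3]. A lower semicontinuous proper convex function on a Banach space is continuous and subdifferentiable on the interior of its domain. If it is Fréchet differentiable throughout that interior, its derivative is norm continuous there. ∎

EXAMPLE. The condition $b(v)\to+\infty$ would not suffice. On $\mathbf R^2$, let
$$b(s,t):=\sqrt{1+s^2}+\sqrt{t^2+e^{-2s}},\qquad f(s,t):=s+|t|.$$
The function $b$ is convex and of class $C^\infty$, and $b(s,t)\ge|s|+|t|$. As $f$ is subadditive and $f\le b$, we have $g\le f$. Hence
$$f(s,t)\le f_b(s,t)\le f(-n,0)+b(s+n,t)\longrightarrow f(s,t)\qquad(n\to\infty).$$
So $f_b=f$, which is not differentiable on the line $t=0$.

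## 4. Comparisons with earlier proofs

The only earlier proof of Theorem 2.3 in normed spaces known to us is the original one, which requires a smooth norm for (c) and (d). It obtains (c) in five steps:

1. Smoothness of the ball places an open half-space inside the interior tangent cone to $E$.
2. One-sidedness then determines the tangent cones to $E$ and to $F$.
3. The duality mapping sends metric normals into the polar of the tangent cone to $F$.
4. The Farkas lemma shows that their images are proportional.
5. Injectivity of the duality mapping brings this conclusion back to $X$.

Lemma 2.2 replaces these steps by the inequality $h(u)\ge h(z)$ and the definition of the norm of $h$. It uses only tangent vectors that come from segments contained in $E$.

Our proofs of (a) and (b) condense those of [8], and (d) is the usual compactness argument. The identity (2) takes the place of an appeal to [2, Lemma 4.2]. Corollary 2.5 no longer depends on the philonormality of proximally smooth subsets of Euclidean spaces, which [8] takes from [3, Corollary 4.15].

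The closest antecedent of Lemma 2.2 that we know is in the proof of [5, Proposition 2]. It concerns two balls of a finite dimensional strictly convex space which lie on the same side of a common supporting hyperplane, and states that they correspond under a dilatation matching their contact points. Proposition 2.4 is in the spirit of the characterizations of strict convexity given there.

The description of normals by balls is standard [3]. In $\mathbf R^n$, Nour, Stern and Takche [11] compare the requirement that some normal be realized by a ball of given radius with the requirement that all normals be so realized. They prove equivalence, up to a change of radius, for epi-Lipschitzian sets with compact boundary. A Euclidean form of (b) appears in [12, Lemma 2.1], and results related to (a) are in [10]. For complements of unions of open balls, see [7].

Finally, the comparison (3) is the classical way of differentiating an exact infimal convolution; see [1, Chapter 18] for Hilbert spaces. We claim no novelty for it. It avoids the duality between firm convexity and differentiability used in [8]. The idea of regularizing by two successive convolutions goes back to Lasry and Lions [6].
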